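# A Short Proof of the Peng–Yao Outer Approximation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Peng and Yao proved that a hybrid extragradient iteration in a Hilbert space converges strongly to the nearest common solution of three problems, provided that a common solution exists and the parameters stay in prescribed compact intervals. The problems are a monotone equilibrium problem with an inverse-strongly monotone perturbation, a monotone Lipschitz variational inequality, and the fixed point problem of a nonexpansive mapping. We prove their theorem, under their hypotheses, from one inequality used twice. First, a step taken from an iterate is compared with a solution. Then a step taken from a weak cluster point is compared with the iterates. The second use shows that the cluster point solves all three problems at once.

**Key words:** *generalized equilibrium problem, hybrid method, extragradient method, nonexpansive mapping, variational inequality, strong convergence*

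**Mathematics Subject Classification:** *47J25, 47H09, 49J40*

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. Given $F:C\times C\to\mathbf R$ and an $H$-valued mapping $B$ defined at least on $C$, the generalized equilibrium problem of Takahashi and Takahashi [15] asks for $p\in C$ with

$$g(p,v):=F(p,v)+\langle Bp,v-p\rangle\ge0\qquad\forall v\in C.\tag{1.1}$$

Given $A:C\to H$, the variational inequality problem asks for $p\in C$ with

$$h(p,v):=\langle Ap,v-p\rangle\ge0\qquad\forall v\in C.\tag{1.2}$$

We write $GEP(F)$ and $VI(C,A)$ for the two solution sets, $Fix(S)$ for the fixed point set of a mapping $S:C\to C$, and

$$\Omega=Fix(S)\cap VI(C,A)\cap GEP(F).$$

A mapping $T$ is *monotone*, *$\alpha$-inverse-strongly monotone* ($\alpha>0$) or *$k$-Lipschitz* ($k>0$) if, respectively,

$$\langle Tu-Tv,u-v\rangle\ge0,\qquad\langle Tu-Tv,u-v\rangle\ge\alpha\|Tu-Tv\|^2,\qquad\|Tu-Tv\|\le k\|u-v\|$$

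on its domain. *Nonexpansive* means $1$-Lipschitz. An $\alpha$-inverse-strongly monotone mapping is $(1/\alpha)$-Lipschitz.

For (1.2) with $A$ monotone and $k$-Lipschitz, Korpelevich [8] proposed the extragradient step $u\mapsto t$ given by

$$y=P_C(u-\lambda Au),\qquad t=P_C(u-\lambda Ay),\qquad0<\lambda<1/k.\tag{1.3}$$

The hybrid, or outer approximation, method of Haugazeau [7] obtains strong convergence by repeatedly projecting the starting point onto an intersection of two half-spaces that contain the solutions. Nadezhkina and Takahashi [10] combined it with (1.3), and Tada and Takahashi [14] applied it to equilibrium problems. Peng and Yao [13] treated all three problems with the iteration (3.1) below. Their proof estimates four residuals separately. It then places a weak cluster point in $\Omega$ by three different arguments: a Minty-type argument for $GEP(F)$, Opial's property for $Fix(S)$, and Rockafellar's maximal monotonicity theorem for $VI(C,A)$.

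The shortest route we can assemble from the literature keeps this division. The abstract Haugazeau principle of Bauschke and Combettes [3], also presented in [1, Proposition 2.1], takes it as a hypothesis that weak cluster points are solutions. The product rules of Cegielski, Reich and Zalas [5] reduce such a hypothesis to a Fejér inequality and a demiclosedness property for each factor, and these must still be proved. Bauschke, Chen and Wang [2] avoid weak limits, but their method retains every earlier half-space, which (3.1) does not.

In this note the separate arguments are replaced by one inequality, Lemma 2.2. It compares a step of the method with an arbitrary point of $C$, which need not be a solution. We can therefore take a step from a weak cluster point $w$ and use the iterates as comparison points. The inequality forces that step to stand still, which says precisely that $w\in\Omega$. The only other lemma is the classical one that every proof needs in order to define the iteration, and we prove it as well.

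Several ideas are borrowed. The estimates inside Lemma 2.2 are the usual forward–backward and extragradient ones, and a free comparison point is familiar from rate estimates such as Nemirovski's [11]. The treatment of the half-spaces follows [3, 7]. For a single nonexpansive mapping, our exchange of roles reduces to the classical proof of the demiclosedness principle [12]; compare also condition (E) in [6]. What we add is the observation that this exchange works for the whole composite step, by means of the same inequality that controls the residuals.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. If $K\subset H$ is nonempty, closed and convex, then $\eta=P_K\xi$ is the point of $K$ characterized by

$$\langle\xi-\eta,v-\eta\rangle\le0\qquad\forall v\in K.\tag{2.1}$$

Any three points of $H$ satisfy

$$2\langle\xi-\eta,v-\eta\rangle=\|\xi-\eta\|^2+\|v-\eta\|^2-\|\xi-v\|^2.\tag{2.2}$$

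As in [13], the conditions on $F$ are, for all $u,v,w\in C$:

(A1) $F(u,u)=0$;

(A2) $F(u,v)+F(v,u)\le0$;

(A3) $\limsup_{s\downarrow0}F(u+s(w-u),v)\le F(u,v)$;

(A4) $F(u,\cdot)$ is convex and lower semicontinuous.

The first lemma is due to Blum and Oettli [4] and is quoted without proof in [13]. It says only that a step of the method can be taken. For completeness we give a proof along classical lines, ending with Minty's device [9].

**Lemma 2.1** ([4]). *Assume (A1)–(A4). For $\zeta\in H$ and $r>0$ there is $u\in C$ with $\langle\zeta-u,v-u\rangle\le rF(u,v)$ for all $v\in C$.*

*Proof.* Put

$$\Phi(v,u)=rF(v,u)+\tfrac12\|u-\zeta\|^2-\tfrac12\|v-\zeta\|^2,\qquad K_v=\{u\in C:\Phi(v,u)\le0\}.$$

By (A4), $K_v$ is closed and convex. It is bounded because $F(v,\cdot)$ has a continuous affine minorant, so it is weakly compact.

Given $v_1,\dots,v_m\in C$, let $M_{ij}=\Phi(v_i,v_j)$. By (A2), $\mu^{\mathsf T}M\mu\le0$ for every probability vector $\mu$. Von Neumann's minimax theorem, with $\mu,\nu$ ranging over probability vectors, gives

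$$\min_\nu\max_\mu\mu^{\mathsf T}M\nu=\max_\mu\min_\nu\mu^{\mathsf T}M\nu\le0.$$

For a minimizing $\nu$, convexity puts $\sum_j\nu_jv_j$ in every $K_{v_i}$. By compactness, some $u$ lies in all the sets $K_v$.

For $v\in C$ and $0<s<1$, put $v_s=u+s(v-u)$. From (A1), (A4) and $u\in K_{v_s}$,

$$0\le srF(v_s,v)+(1-s)rF(v_s,u)\le srF(v_s,v)+(1-s)\Big(s\langle u-\zeta,v-u\rangle+\tfrac{s^2}2\|v-u\|^2\Big).$$

Divide by $s$ and let $s\downarrow0$, using (A3). □

From now on we make the following assumptions.

**(H)** $F$ satisfies (A1)–(A4); $A:C\to H$ is monotone and $k$-Lipschitz; $B:D\to H$ is $\alpha$-inverse-strongly monotone, where $C\subset D\subset H$; and $S:C\to C$ is nonexpansive. The constants $a,b,c,d,e$ satisfy

$$0<a\le b<1/k,\qquad0\le c<1,\qquad0<d\le e<2\alpha.$$

Let $\xi\in D$, $r\in[d,e]$ and $\lambda\in[a,b]$. A *step from $\xi$* is a triple $(u,y,t)\in C^3$ such that, for all $v\in C$,

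$$\langle\xi-u,v-u\rangle\le r\big[F(u,v)+\langle B\xi,v-u\rangle\big],\tag{2.3}$$

$$\langle u-y,v-y\rangle\le\lambda\langle Au,v-y\rangle,\tag{2.4}$$

$$\langle u-t,v-t\rangle\le\lambda\langle Ay,v-t\rangle.\tag{2.5}$$

A step always exists. Lemma 2.1 with $\zeta=\xi-rB\xi$ provides $u$, and by (2.1) the other two conditions are just (1.3). We set

$$\Delta=\|\xi-u\|^2+\|u-y\|^2+\|y-t\|^2,\qquad\delta=1-\max\Big\{\frac e{2\alpha},\,bk\Big\}>0.$$

**Lemma 2.2.** *Assume (H), and let $g,h$ be as in (1.1) and (1.2). For every step $(u,y,t)$ from $\xi$ and every $p\in C$,*

$$\|St-Sp\|^2+\delta\Delta+2r\,g(p,u)+2\lambda\,h(p,y)\le\|\xi-p\|^2.\tag{2.6}$$

*Proof.* Take $v=p$ in (2.3), $v=t$ in (2.4) and $v=p$ in (2.5), and add. By (2.2) the left sides telescope, so

$$\|t-p\|^2-\|\xi-p\|^2+\Delta\le2rX+2\lambda Y,$$

where

$$X=F(u,p)+\langle B\xi,p-u\rangle,\qquad Y=\langle Au-Ay,t-y\rangle+\langle Ay,p-y\rangle.$$

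By (A2) and the assumption on $B$, after writing $p-u=(\xi-u)-(\xi-p)$,

$$X+g(p,u)\le\langle B\xi-Bp,p-u\rangle\le\|B\xi-Bp\|\,\|\xi-u\|-\alpha\|B\xi-Bp\|^2\le\frac{\|\xi-u\|^2}{4\alpha}.$$

Since $A$ is monotone and $k$-Lipschitz,

$$Y+h(p,y)\le\langle Au-Ay,t-y\rangle\le\frac k2\big(\|u-y\|^2+\|y-t\|^2\big).$$

Hence $2rX+2\lambda Y\le(1-\delta)\Delta-2r\,g(p,u)-2\lambda\,h(p,y)$. Together with $\|St-Sp\|\le\|t-p\|$, this gives (2.6). □

## 3 Strong Convergence Theorem

The following is [13, Theorem 3.1]. The iteration evaluates $B$ at $x_n$, so it presupposes that $x_n\in D$. The statement printed in [13] is the case $D=C$, where this is left implicit. For $D=H$ it is no restriction; see also Remark 3.2.

**Theorem 3.1.** *Assume (H) and $\Omega\ne\emptyset$. Let $\lambda_n\in[a,b]$, $\alpha_n\in[0,c]$ and $r_n\in[d,e]$. Let $x_n\in D$, $u_n\in C$, $y_n$ and $z_n$ be generated from $x_1=x$ by*

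$$\begin{cases}F(u_n,v)+\langle Bx_n,v-u_n\rangle+\frac1{r_n}\langle v-u_n,u_n-x_n\rangle\ge0\qquad\forall v\in C,\\ y_n=P_C(u_n-\lambda_nAu_n),\\ z_n=\alpha_nx_n+(1-\alpha_n)SP_C(u_n-\lambda_nAy_n),\\ C_n=\{z\in H:\|z_n-z\|\le\|x_n-z\|\},\\ Q_n=\{z\in H:\langle x_n-z,x-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x.\end{cases}\tag{3.1}$$

*Then $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $P_\Omega x$, the unique point of $\Omega$ nearest to $x$.*

*Proof.* Put $t_n=P_C(u_n-\lambda_nAy_n)$. Then $(u_n,y_n,t_n)$ is a step from $x_n$ with parameters $r_n,\lambda_n$. Let $\Delta_n$ be its value of $\Delta$.

**1. Compare the step from $x_n$ with a solution.** If $p\in\Omega$, then $Sp=p$ and the terms $g,h$ in (2.6) are nonnegative. By convexity of $\|\cdot\|^2$,

$$\|z_n-p\|^2\le\alpha_n\|x_n-p\|^2+(1-\alpha_n)\|St_n-p\|^2\le\|x_n-p\|^2-(1-c)\delta\Delta_n.\tag{3.2}$$

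Thus $\Omega\subset C_n$. Each of $C_n,Q_n$ is a closed half-space or all of $H$, and $Q_1=H$. If $\Omega\subset Q_n$, then the projection $x_{n+1}$ exists, and (2.1) gives $\Omega\subset C_n\cap Q_n\subset Q_{n+1}$. So $\Omega\subset Q_n$ for all $n$.

By (2.2), the definition of $Q_n$ says that

$$\|x_n-q\|^2+\|x_n-x\|^2\le\|q-x\|^2\qquad\forall q\in Q_n.\tag{3.3}$$

Taking $q\in\Omega$ shows that $\{x_n\}$ is bounded. Taking $q=x_{n+1}$ shows that $\|x_n-x\|$ increases to a finite limit $L$ and that $x_{n+1}-x_n\to0$. Since $x_{n+1}\in C_n$,

$$(1-c)\|St_n-x_n\|\le\|z_n-x_n\|\le2\|x_{n+1}-x_n\|\to0.$$

Now (3.2) gives $\Delta_n\to0$. Therefore

$$u_n,\ y_n,\ t_n,\ St_n,\ z_n\quad\text{all differ from }x_n\text{ by terms tending to }0\text{ in norm.}\tag{3.4}$$

**2. Compare a step from a weak cluster point with $u_n$.** The points $u_n$ are approximate solutions. Indeed,

$$\|Su_n-u_n\|\le\|u_n-t_n\|+\|St_n-u_n\|\to0,$$

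and for each fixed $v\in C$, rearranging (2.3) and (2.4) gives

$$\begin{aligned}g(u_n,v)&\ge\big\langle r_n^{-1}(x_n-u_n)+Bu_n-Bx_n,\ v-u_n\big\rangle\to0,\\ h(u_n,v)&\ge\big\langle u_n-y_n,\ \lambda_n^{-1}(v-y_n)-Au_n\big\rangle\to0.\end{aligned}$$

These limits follow from (3.4), because the sequences are bounded, $A$ and $B$ are Lipschitz, $r_n\ge d$ and $\lambda_n\ge a$.

Choose a subsequence $u_{n_i}\rightharpoonup w$. Then $w\in C$, since $C$ is weakly closed. Fix a step $(u,y,t)$ from $w$, say with $r=d$ and $\lambda=a$, and let $\Delta$ refer to this step. Inequality (2.6) with $\xi=w$ and $p=u_{n_i}$, together with the three estimates above, yields

$$\|St-u_{n_i}\|^2-\|w-u_{n_i}\|^2+\delta\Delta\le o(1).$$

The left side equals $\|St-w\|^2+2\langle St-w,w-u_{n_i}\rangle+\delta\Delta$, and the inner product tends to $0$. Hence $\|St-w\|^2+\delta\Delta\le0$, that is,

$$w=u=y=t=St.$$

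So $Sw=w$, while (2.3) and (2.4) now read $g(w,v)\ge0$ and $h(w,v)\ge0$ for all $v\in C$. Thus $w\in\Omega$.

**3. Conclusion.** Since $x_{n_i}\rightharpoonup w$, we have $\|w-x\|\le L$. Then (3.3) with $q=w$ gives, for the whole sequence,

$$\|x_n-w\|^2\le L^2-\|x_n-x\|^2\to0.$$

By (3.4), $u_n$, $y_n$ and $z_n$ also tend to $w$. Finally, letting $n\to\infty$ in (3.3) gives $\|w-q\|^2+\|w-x\|^2\le\|q-x\|^2$ for every $q\in\Omega$. So $w$ is the unique point of $\Omega$ nearest to $x$. □

**Remark 3.2.** If $B$ is given only on $C$, there are two ways to ensure that every $Bx_n$ is defined, and the proof covers both.

(i) An $H$-valued mapping $B$ is $\alpha$-inverse-strongly monotone exactly when $I-2\alpha B$ is nonexpansive. By the Kirszbraun–Valentine theorem [16], a nonexpansive mapping from a subset of $H$ into $H$ extends to a nonexpansive mapping on $H$. Hence $B$ extends to $H$ with the same $\alpha$. For any such extension, Theorem 3.1 applies with $D=H$ and every $x\in H$.

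(ii) One may instead take $x\in C$ and replace $C_n$ by $C_n\cap C$. This set is closed and convex, contains $\Omega$ and lies in $C_n$, so the proof is unchanged. With $F=0$ and $B=0$, this is the iteration of Nadezhkina and Takahashi [10].

The corollaries in [13] are specializations of the theorem. We record the first of them.

**Corollary 3.3** ([13, Corollary 3.2]). *Under the assumptions of Theorem 3.1 with $A=0$, the iteration has $z_n=\alpha_nx_n+(1-\alpha_n)Su_n$, and $\{x_n\}$, $\{u_n\}$ and $\{z_n\}$ converge strongly to $P_{Fix(S)\cap GEP(F)}x$.*

*Proof.* Here $y_n=t_n=u_n$ and $VI(C,A)=C$. □
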